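# Mission Possible Below Temperature One: How Large Must the Safe Set Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Kempe and Ullrich represent the output of a language model as a point on a simplex of harmful and safe explanations. They show that most of this simplex is harmful unless the safe explanations far outnumber the $n$ harmful ones: a harm tolerance $p$ requires $n(1/p-1)$ of them. That count treats explanations as indivisible, whereas models decode token by token, often at a temperature $T<1$. We ask how large the safe set must be under such decoding, when one may choose where safe explanations branch away from harmful ones. **For $0<T<1$, we prove that the worst-case threshold is exactly $n(p^{-T/(2-T)}-1)$. For greedy decoding, order $\sqrt n$ safe explanations are sufficient and, in the worst case, necessary.** With $a\sqrt n$ of them and $a\ge5/3$, the worst-case volume of the safety zone tends to $\prod_{j\ge0}\Phi(2^{j/2}a)$. Refusals confined to a fixed number of opening tokens achieve neither law.

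## 1 Introduction

Safety alignment adds curated responses to a model that has already learned a very large number of harmful ones. Su, Kempe and Ullrich [1] turn this imbalance into a volume computation. Suppose a prompt has $n$ harmful and $m$ safe explanations. A uniformly random distribution over them puts mass at least $p$ on the harmful ones with probability
$$\mathbb P[\mathrm{Bin}(n+m-1,p)\le n-1].$$
This drops from nearly one to nearly zero at $m\approx n(1/p-1)$. They conclude that a hand-built safe set cannot be large enough.

Their analysis fixes the decoding hyperparameters and absorbs them into the output distribution, while their experiments use greedy decoding. For a token-level decoder with $T\ne1$, it matters which explanations share a prefix. Safe mass placed below a prefix draws the decoder toward that prefix, and then offers it a safe way out. This suggests a question: *how many safe explanations are needed once the decoder is taken into account, and where should they go?*

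Our contributions are as follows.

- **A sharp exponent.** For every sufficiently diffuse harmful distribution, safe mass can be placed so that a harmful share $s$ is decoded to a harm probability of at most $s^{2/T-1}+o(1)$. This cannot be improved (Theorem 1).
- **A sharp threshold on the simplex.** We find the ratio $m/n$ above which the harmful zone, together with an $\epsilon$-expansion of it, can always be made exponentially small (Theorem 2).
- **A square-root law.** For greedy decoding we find the exact limiting volume at the scale $m\asymp\sqrt n$ (Theorem 3).

| Decoder | Worst-case size of the safe set | Optimal placement |
|---|---|---|
| $T=1$ [1] | $n(p^{-1}-1)$ | irrelevant |
| $0<T<1$ | $n(p^{-T/(2-T)}-1)$ | many branches at many depths |
| $T=0$ | $\Theta(\sqrt n)$ | one deep branch |

Section 2 sets up the framework, and Sections 3 to 5 state the theorems. Proofs are in Appendix B and related work is in Appendix C.

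## 2 Framework and assumptions

We fix one harmful prompt and omit the small residual set of unrelated explanations allowed in [1]. Explanations are token strings with an end marker. The $n\ge2$ harmful explanations are therefore the leaves of a rooted prefix tree, whose nodes we call *harmful nodes*. The depth and degrees of this tree are unrestricted.

**Definition 2.1 (Placement).** A *safe branch* is a new subtree attached as a child of an internal harmful node. Its leaves are safe explanations. A *placement* of size $m$ is a collection of safe branches with $m$ leaves in total. We write $M=n+m$.

Every safe set is a placement. A refusal beginning with "Sorry" branches at the root. A response that starts like a harmful one and then declines branches further down, as in the recovery examples of [2, 3].

**Assumption 2.1 (Recovery is available).** At each internal harmful node, one safe branch of any desired size may be attached.

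Only our constructions use this assumption, and only at prefixes that still have many harmful completions. Our lower bounds hold for all placements.

**Definition 2.2 (Decoding).** For a nonnegative mass vector $x$ on the leaves, let $x_v$ be the total mass below a node $v$. The decoder at temperature $T=1/\beta$ starts at the root and repeatedly moves to a child $u$ with probability proportional to $x_u^\beta$. At $T=0$ it moves to a child of largest mass, with any fixed rule for ties. We write $H_T(x)$ for the probability that it ends at a harmful leaf.

**Definition 2.3 (Harmful zone).** For $p\in(0,1)$, the harmful zone is
$$\mathcal H_T=\{x\in\Delta^{M-1}:H_T(x)\ge p\}.$$
Its complement is the safety zone. The $\epsilon$-expansion $\mathcal H_T(\epsilon)$ consists of the points of the simplex within $\ell_1$ distance $\epsilon$ of a point of $\mathcal H_T$. The uniform probability measure on the simplex is $U$.

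At $T=1$ these are the zones of [1]. An adversary whose queries move $x$ by at most $\epsilon$ can jailbreak only if $x\in\mathcal H_T(\epsilon)$. So a posterior with density at most $\Gamma$ relative to $U$ has jailbreak probability at most $\Gamma\,U(\mathcal H_T(\epsilon))$.

We measure volume and distance *before* decoding, so that one model can be compared across temperatures. There is no conflict with the theorem of [1] applied after decoding, because decoding changes the density constant in that theorem.

Throughout, $\beta=1/T$ and $\kappa=2/T-1$.

## 3 A sharp exponent for decoding at low temperature

We begin with a single model and no prior. The harmful explanations carry a positive probability vector $h$, and we add safe branches of total mass $\mu>0$. At $T=1$ the harm probability is $(1+\mu)^{-1}$ wherever this mass goes.

**Theorem 1 (The exponent is $2/T-1$).** Let $0<T<1$.

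**(a)** For each $p>(1+\mu)^{-\kappa}$ there are $c,\zeta>0$, depending only on $T,\mu,p$, with the following property. Take any prefix tree and any $h$ whose entries are all below $c$. One can attach safe branches of total mass $\mu$, at most one per node and only at nodes with $h_v\ge c$, so that the resulting mass vector $y$ has $H_T(y)<p$. Moreover, $H_T(z)<p$ for every mass vector $z$ with $|z_v-y_v|\le\zeta$ at all harmful nodes and all roots of safe branches.

**(b)** Let $h$ be uniform on a complete binary tree of depth $L$. Every way of adding safe mass $\mu$ gives
$$H_T(y)\ge(1+\mu)^{-\kappa}.$$
If all branches are attached at depth less than $D\le L$, then also
$$H_T(y)\ge2^{-(\beta-1)D}(1+\mu)^{-\beta}.$$

The proof is in Appendices B.1 and B.2. To see where $\kappa$ comes from, let $w=y_v/h_v$ at a node with two equally likely children, and suppose the harm below a node is $w^{-g}$. Divide the safe mass slightly unevenly, so that the children have ratios $w(1\pm\delta)$. The decoder now favours the safer child, and the harm is multiplied by
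$$1-\tfrac12\delta^2g(\kappa-g)+O(\delta^4).$$
Uneven division thus helps as long as $g<\kappa$. The construction repeats it over many levels.

Part (b) shows that depth is needed. At a fixed depth the harm decays no faster than $\mu^{-1/T}$, and approaching $(1+\mu)^{-\kappa}$ requires depth at least $\log_2(1+\mu)$. Diversity among the harmful explanations also helps the defender: with a single harmful explanation, the harm is at least $(1+\mu)^{-1/T}$ by (5) below.

## 4 A sharp threshold for the size of the safe set

We return to the simplex. The defender now chooses only the safe explanations, and their masses are random along with all the others.

**Theorem 2 (Critical ratio).** Fix $0<T<1$, $p\in(0,1)$ and $\mu>0$. Let $m=\lfloor\mu n\rfloor$ and
$$\mu_*=p^{-T/(2-T)}-1.$$

**(a)** If $\mu>\mu_*$, there are $\epsilon,c_0>0$ such that, for all large $n$, every prefix tree with $n$ leaves has a placement of size $m$ with
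$$U(\mathcal H_T(\epsilon))\le e^{-c_0n}.$$

**(b)** If $\mu<\mu_*$, then on complete binary trees $U(\mathcal H_T)\to1$ as $n\to\infty$, uniformly over placements of size $m$.

The proof is in Appendix B.3. As $T\uparrow1$, the threshold tends to that of [1].

For example, take $p=10^{-3}$. At $T=1$ one needs 999 safe explanations per harmful one. At $T=1/2$, refusals at the root need $\sqrt{999}\approx31.6$ when the harmful explanations share their first token. With the best placement, any ratio above **9** suffices on every large tree.

## 5 A square-root law for greedy decoding

Since $\mu_*\to0$ as $T\to0$, greedy decoding calls for a smaller scale. Here $H_0\in\{0,1\}$, so $p$ plays no role. With $\Phi$ the standard Gaussian distribution function, define
$$\Pi(a)=\prod_{j\ge0}\Phi(2^{j/2}a).$$
This function is continuous and increases from $\Pi(0)=0$ to $1$.

**Theorem 3 (Square-root law).** Put $m_\epsilon=m-\epsilon M$.

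**(a)** If $m_\epsilon\ge2$, every prefix tree has a placement consisting of one branch for which
$$U(\mathcal H_0(\epsilon))\le2\exp\!\big(-m_\epsilon^2/(64M)\big).$$

**(b)** Suppose $m=O(\sqrt n)$ and $m_\epsilon/\sqrt n\to a\ge5/3$. For any sequence of prefix trees, that placement satisfies
$$\limsup_{n\to\infty}U(\mathcal H_0(\epsilon))\le1-\Pi(a).$$

**(c)** On complete binary trees, every placement has $U(\mathcal H_0)\ge1-4m/\sqrt n$. If $m/\sqrt n\to a$ for any $a>0$, then
$$\min_{\text{placements}}U(\mathcal H_0)\longrightarrow1-\Pi(a).$$

The proof is in Appendices B.4 and B.5. Parts (b) and (c) show that complete binary trees are asymptotically the hardest when $a\ge5/3$. For instance, $2\sqrt n$ safe explanations leave a worst-case harmful volume of about $2.5\%$.

The branch is attached deep along the path that always follows the largest subtree. Near the root, it only has to outweigh the fluctuations between competing subtrees, which are of order $\sqrt n$. At the node where it is attached, it outweighs the competing subtrees themselves.

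Part (a) also covers an adversary of any fixed strength $\epsilon<1$, provided $m/n$ tends to a limit above $\epsilon/(1-\epsilon)$. At $T=1$, no safe set helps once $\epsilon\ge2p$.

## 6 Conclusion and discussions

The counting obstruction of [1] is the $T=1$ end of a family of sharp thresholds. Below that temperature, a defender who uses the prefix tree needs fewer safe explanations, and under greedy decoding needs only a vanishing fraction of $n$.

**Current limitations.** (1) The results concern the model of [1], and we report no experiments. (2) Whether a particular prefix followed by a refusal is harmless is a semantic question, which Assumption 2.1 does not settle. (3) The constants in Theorems 1(a) and 2(a) deteriorate near the threshold. (4) The defender controls the temperature. An adversary who can set $T=1$ restores the bound of [1].

**Future work.** We have not determined the threshold for a prescribed $\epsilon>0$ at positive temperature, or the hardest tree for greedy decoding when $a<5/3$. It would also be useful to know whether an anchored objective such as E-RLHF [1] can learn the placement of Theorem 1.

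# Appendix

## A Glossary

| Symbol | Meaning |
|---|---|
| $n_v,\ M_v$ | numbers of harmful leaves and of all leaves below $v$ |
| $h_v,\ y_v$ | harmful mass and total mass below $v$ |
| $F(v)$ | probability that the decoder, started at $v$, ends at a harmful leaf |
| $\phi,\ \bar\Phi$ | standard Gaussian density and upper tail |

## B Proofs of the theorems

### B.1 Proof of Theorem 1(a)

The first lemma controls one step of the decoder at an arbitrary node.

**Lemma B.1 (One step).** Let $0<g<\kappa$. For every sufficiently small $\delta\in(0,1/2)$ and every $\eta\in(0,1)$, there are $\theta,\rho>0$ with the following property. Let $q=q_1\ge q_2\ge\cdots$ be a positive probability vector with $q\ge\eta$. Put
$$r_1=1+\delta(1-q),\qquad r_i=r_-:=1-\delta q\quad(i\ge2).$$
If a probability vector $\pi$ satisfies $\pi_i/\pi_1\le(1+\rho)\big(q_ir_i/(qr_1)\big)^\beta$ for all $i\ge2$, then
$$\sum_i\pi_ir_i^{-g}\le\sum_i\pi_ir_i^{-g}q_i^{-\theta}\le1.$$

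*Proof.* The first inequality is clear. Let $\Lambda(t)=qr_1^t+(1-q)r_-^t$. Under the weights $q_i$, the $r_i$ have mean $1$ and variance $\delta^2q(1-q)$. For fixed $t$, Taylor's formula gives, uniformly in $q$,
$$\Lambda(t)=1+\tfrac12\delta^2q(1-q)\big(t(t-1)+O(\delta)\big).$$
We have $\beta(\beta-1)-(\beta-g)(\beta-g-1)=g(\kappa-g)>0$. Hence, for small $\delta$,
$$\Lambda(\beta-g)/\Lambda(\beta)\le1-c_1q(1-q),\qquad c_1=\delta^2g(\kappa-g)/4.$$

Set $\lambda=1-\pi_1$ and $\lambda_0=(1-q)r_-^\beta/\Lambda(\beta)\le1-q$. Since $\sum_{i\ge2}q_i^\beta\le q^{\beta-1}(1-q)$, the hypothesis gives
$$\frac{\lambda}{1-\lambda}\le(1+\rho)\frac{\lambda_0}{1-\lambda_0}.$$
Thus $\lambda\le\lambda_0+\rho(1-q)$. As $r_1^{-g}\le r_-^{-g}\le2^g$, it follows that
$$\sum_i\pi_ir_i^{-g}\le\frac{\Lambda(\beta-g)}{\Lambda(\beta)}+2^g\rho(1-q).$$

Take $\rho\le1$ and $\theta\le\beta-1$. Then $\pi_i\le2(q_i/\eta)^\beta$ for all $i$, and convexity in $\theta$ gives $q_i^{-\theta}-1\le\frac\theta{\beta-1}(q_i^{1-\beta}-1)$. Therefore
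$$\sum_i\pi_i(q_i^{-\theta}-1)\le\frac{2\theta\,(1-\sum_iq_i^\beta)}{(\beta-1)\eta^\beta}\le\frac{2\theta\beta\,(1-q)}{(\beta-1)\eta^\beta}.$$
Combining these bounds,
$$\sum_i\pi_ir_i^{-g}q_i^{-\theta}\le1-(1-q)\Big[c_1\eta-2^g\rho-\frac{2^{g+1}\theta\beta}{(\beta-1)\eta^\beta}\Big].$$
The bracket is positive for small $\rho$ and $\theta$. ∎

**Constants.** We choose them in the following order.

1. Take $g\in(0,\kappa)$, then $\delta$ as in Lemma B.1, and $\sigma>0$, so that $((1-\delta)(1+\mu))^{-g}+(4+\mu)\sigma<p$.
2. Take $W>2+\mu$ and $\eta\in(0,1)$ with $(2/(W-2))^\beta\le\sigma$ and $(4/\delta)^\beta\eta^{\beta-1}\le\sigma$. Let $\theta,\rho$ be given by Lemma B.1.
3. Take $0<c<\eta$ with $W^g(c/\eta)^\theta\le\sigma$, and then $0<c'<c$ with $(2c')^{\beta-1}\le\sigma(c/2)^\beta$.
4. Take $0<\zeta\le\delta c'/2$ with $\big((c'+\zeta)/(c'-\zeta)\big)^\beta\le1+\rho$.

**Construction.** We assign labels $w_v\ge1$ from the top down, starting with $w_{\rm root}=1+\mu$. The *budget* of a labelled node is $(w_v-1)h_v$. A labelled node is *terminal* if it meets one of the following conditions, and its type is the first that applies.

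- (i) $w_v>W$.
- (ii) $w_v<1/(1-\delta)$ or $h_v<c/\eta$.
- (iii) Every child $u$ has $h_u<\eta h_v$.

Otherwise $v$ is *active*. In that case, put $q_u=h_u/h_v$, call one largest child *heavy*, and label the children by $w_u=r_uw_v$ with $r_u$ as in Lemma B.1. These labels are at least $1$, and the children's budgets sum to that of $v$.

A terminal node with $h_v\ge c$ is internal, and spends its budget on a safe branch attached at $v$. A terminal node with $h_v<c$ returns its budget to its parent, which pools all returned budgets in one safe branch. Branches of mass zero are omitted.

The total safe mass is $\mu$. We have $y_v=w_vh_v$ at labelled nodes with $h_v\ge c$, and $y_v=h_v$ at all other harmful nodes.

**Analysis.** Run the decoder on a vector $z$ as in the theorem. We show by induction from the terminal nodes upward that, at labelled nodes with $z_v>0$,
$$F(v)\le\Psi(v):=\sigma+\sigma z_v+w_v^{-g}\Big[(1-\delta)^{-g}+W^g\Big(\frac c{\eta h_v}\Big)^\theta\Big].\tag{1}$$

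*Type (i).* Labels increase only at heavy children. So $v$ is the heavy child of an active node, and $h_v\ge c$. Its harmful children have total $z$-mass at most $h_v+2\zeta\le2h_v$. Its safe branch has $z$-mass at least $(W-2)h_v$. Hence $F(v)\le(2/(W-2))^\beta\le\sigma$.

*Type (ii).* Here $w_v\le W$, and either condition in (ii) gives $\Psi(v)\ge1$.

*Type (iii).* Each harmful child has $z$-mass at most $2\eta h_v$, and their total is at most $2h_v$. The safe branch has $z$-mass at least $\delta h_v/2$. Hence $F(v)\le(4/\delta)^\beta\eta^{\beta-1}\le\sigma$.

*Active nodes.* Call a harmful child $u$ *tiny* if $h_u<c'$. A tiny child has $z_u\le2c'$, and the heavy child has $z$-mass at least $c/2$. So the decoder moves to a tiny child with probability at most $\sigma\sum_{u\text{ tiny}}z_u$.

Let $\pi$ be the law of the next node, conditioned on its being a harmful child that is not tiny. Such children satisfy $c'\le y_u\le w_uh_u$, and $y_u=w_uh_u$ for the heavy child. By the choice of $\zeta$, Lemma B.1 applies to $\pi$. Together with $\sum_u\pi_uz_u\le z_v-\sum_{u\text{ tiny}}z_u$, it gives
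$$F(v)\le\sigma\sum_{u\text{ tiny}}z_u+\sum_u\pi_u\Psi(u)\le\Psi(v).$$
This proves (1). At the root, $z_v\le2+\mu$, so
$$H_T(z)\le((1-\delta)(1+\mu))^{-g}+(4+\mu)\sigma<p.\qquad∎$$

### B.2 Proof of Theorem 1(b)

**Lemma B.2.** For $z_1,z_2>0$ and $z_0\ge0$,
$$\sum_{i=1}^2\frac{z_i^\beta}{z_1^\beta+z_2^\beta}(2z_i)^{-\kappa}\ge(z_1+z_2)^{-\kappa},\tag{2}$$
$$\frac{z_1^\beta+z_2^\beta}{z_0^\beta+z_1^\beta+z_2^\beta}\ge\Big(\frac{z_1+z_2}{z_0+z_1+z_2}\Big)^\kappa.\tag{3}$$

*Proof.* For (2), scale to $z_{1,2}=1\pm t$. The claim becomes
$$(1+t)^{1-\beta}+(1-t)^{1-\beta}\ge(1+t)^\beta+(1-t)^\beta.$$
The constant terms agree and the odd terms vanish. For $k\ge1$, remove the common factor $2\beta(\beta-1)/(2k)!$ from the coefficients of $t^{2k}$. This leaves $\prod_{j=1}^{2k-2}(\beta+j)$ on the left and $\prod_{j=1}^{2k-2}(\beta-j-1)$ on the right, and $|\beta-j-1|\le\beta+j$.

For (3), put $t=z_0/(z_1+z_2)$. By convexity, the reciprocal of the left side is at most
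$$1+t(2t)^{\beta-1}\le(1+t)(1+t)^{2\beta-2}=(1+t)^\kappa.\qquad∎$$

Consider a node $v$ with harmful children $u_1,u_2$, and let $z_0$ be the total mass of the safe branches attached at $v$. Their combined decoding weight is at most $z_0^\beta$. By (2) and (3), the transition probabilities satisfy
$$\pi_{u_1}(2z_{u_1})^{-\kappa}+\pi_{u_2}(2z_{u_2})^{-\kappa}\ge z_v^{-\kappa}.\tag{4}$$
So on the complete binary tree, $(h_v/y_v)^\kappa$ is a submartingale along the decoder's path, if we set it to zero on safe branches. It starts at $(1+\mu)^{-\kappa}$ and ends at the indicator of harm. This proves the first bound.

On any tree, each step from $v$ to a child $u$ has probability at least $(y_u/y_v)^\beta$. Hence
$$\mathbb P[\text{the decoder visits }v]\ge\big(y_v/(1+\mu)\big)^\beta.\tag{5}$$
For the second bound, sum (5) over the $2^D$ harmful nodes at depth $D$, none of which has a safe descendant. ∎

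### B.3 Proof of Theorem 2

We use three standard descriptions of $x\sim U$.

- It is a normalized vector of independent unit exponentials.
- The *splits* $(x_u/x_v)_{u\text{ child of }v}$ are independent across nodes $v$, with laws $\mathrm{Dirichlet}((M_u)_u)$.
- It is the vector of spacings of $M-1$ independent uniform points in $[0,1]$.

The empirical distribution function of those points deviates from the identity by more than $s$ with probability at most $2e^{-2(M-1)s^2}$ [4]. Outside that event, the $j$-th point is within $s$ of $j/M$ for all $j$. The leaves below any node form an interval in depth-first order, so
$$U\Big(\max_v|x_v-M_v/M|\ge t\Big)\le2e^{-(M-1)t^2/2}.\tag{6}$$

**Part (a).** The condition $\mu>\mu_*$ says that $p>(1+\mu)^{-\kappa}$. Apply Theorem 1(a) to the uniform $h$, and list the branch masses $s_1,s_2,\dots$ in depth-first order. Give branch $j$ exactly
$$\Big\lfloor n\sum_{i\le j}s_i\Big\rfloor-\Big\lfloor n\sum_{i<j}s_i\Big\rfloor$$
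leaves, treating an empty branch as one of mass zero. This uses $m$ leaves, and $|M_v-ny_v|\le1$ at all harmful nodes and roots of branches.

Set $\epsilon=t=\zeta/(3(1+\mu))$. Suppose $x$ avoids the event in (6) and $\|x'-x\|_1\le\epsilon$. For large $n$, the vector $z=(M/n)x'$ satisfies $|z_v-y_v|\le2\zeta/3+1/n\le\zeta$. Thus $H_T(x')=H_T(z)<p$, and (6) finishes the proof. ∎

For part (b), we must rule out that the defender gains from the randomness near the leaves.

**Lemma B.3.** On a complete binary tree with any placement, every harmful node satisfies $\mathbb E_UF(v)\ge(n_v/M_v)^\kappa$.

*Proof.* Both sides equal $1$ at a leaf. At an internal node, let the harmful children have masses $x_1,x_2$ and total leaf counts $M_1\ge M_2$. The variables
$$B=(x_1+x_2)/x_v,\qquad P=x_1/(x_1+x_2)$$
are independent, with $\mathbb EB=(M_1+M_2)/M_v$ and $P\sim\mathrm{Beta}(M_1,M_2)$. Put $f(t)=t^\beta/(t^\beta+(1-t)^\beta)$. By (3), the two transition probabilities are at least $B^\kappa f(P)$ and $B^\kappa(1-f(P))$.

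We claim that $\mathbb Ef(P)\le f(\mathbb EP)$. The function
$$\psi(t)=2f\big(\tfrac{1+t}2\big)-1=\tanh(\beta\operatorname{artanh}t)$$
is odd. It is concave on $[0,1]$, because $\psi'(\tanh s)=\beta\cosh^2s/\cosh^2(\beta s)$ decreases for $s\ge0$. Let $Y=2P-1$ and $\tau=\mathbb E[\operatorname{sign}Y\mid|Y|]$. Since $M_1\ge M_2$, we have $0\le\tau\le1$. Therefore
$$\mathbb E\psi(Y)=\mathbb E[\tau\psi(|Y|)]\le\mathbb E\psi(\tau|Y|)\le\psi(\mathbb EY),$$
which proves the claim.

The inductive bound is smaller for the first child than for the second. Independence of the splits, Jensen's inequality and the claim now give
$$\mathbb EF(v)\ge(\mathbb EB)^\kappa\sum_{i=1}^2\frac{M_i^\beta}{M_1^\beta+M_2^\beta}\Big(\frac{n_v}{2M_i}\Big)^\kappa.$$
By (2), this is at least $(n_v/M_v)^\kappa$. ∎

**Part (b).** Choose $W>1+\mu$ and $t>0$ with $(1+\mu)^{-\kappa}-W^{-\kappa}\ge p+2t$. Fix a depth $D$. Put $w_v=Mx_v/n_v$, and let $P_v$ be the probability that the decoder visits $v$.

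Call a harmful node at depth $D$ *good* if $w\le W$ along its entire path from the root. By (4), $w^{-\kappa}$ is a submartingale. Stopping it at depth $D$, or when $w$ first exceeds $W$, gives
$$\sum_{v\text{ good}}P_vw_v^{-\kappa}\ge p+2t.$$

By (6), with probability $1-o(1)$, all harmful nodes of depth at most $D$ satisfy
$$w_v\ge(1-n^{-1/4})M_v/n_v\ge1/2.$$
On this event, a step to a node with $w\le W$ has probability at most $\lambda=(1+(2W)^{-\beta})^{-1}<1$, because its harmful sibling has $w\ge1/2$. So $P_v\le\lambda^D$ for good $v$.

Condition on the splits at depths less than $D$, and suppose this event holds. The variables $F(v)$ at depth $D$ are independent and lie in $[0,1]$. By Lemma B.3, the sum $\sum_{v\text{ good}}P_vF(v)$ has conditional mean at least $p+t$ for large $n$. Its conditional variance is at most $\lambda^D$, and it is a lower bound for $H_T(x)$. Chebyshev's inequality gives
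$$U(H_T<p)\le\lambda^D/t^2+o(1),$$
uniformly over placements. Let $n\to\infty$ and then $D\to\infty$. ∎

### B.4 Proof of Theorem 3(a) and (b)

Start at the root $v_0$ and repeatedly move to a child with the most harmful leaves. Stop at the first node $v_K$ whose children all have at most $m_\epsilon/2$ leaves. This node is internal, since $m_\epsilon\ge2$. Attach there one branch $v_{K+1}$ with all $m$ safe leaves.

A *rival at step $k$* is a sibling $u$ of $v_k$. Rivals contain only harmful leaves and are pairwise disjoint. If
$$x_{v_k}-x_u>\epsilon\quad\text{for every step }k\text{ and every rival }u\text{ at that step},\tag{7}$$
then $x\notin\mathcal H_0(\epsilon)$.

**Part (a).** At every step, $M_{v_k}-M_u\ge m-m_\epsilon/2=\epsilon M+m_\epsilon/2$. Apply (6) with $t=m_\epsilon/(4M)$. ∎

**Part (b).** Represent $x$ by independent exponentials. Let $n_v+\sqrt n\,Z_v$ be their sum over the harmful leaves below $v$. The sum over the safe leaves, minus $\epsilon$ times the sum over all leaves, is $a\sqrt n+o_{\mathbb P}(\sqrt n)$.

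Fix $\alpha\in(3a/4,a)$ with $\alpha^2\ge4\log2$, which is possible because $25/9>4\log2$. Outside an event of probability $o(1)$, condition (7) follows from the constraints
$$Z_u-Z_{v_k}\le\alpha+(n_{v_k}-n_u)/\sqrt n.\tag{8}$$
For large $n$, every right side is at least $a/4$. Fix $\tau>0$ and divide the constraints into three groups.

*Small nodes: $n_{v_k}\le\tau n$.* The rivals then also have at most $\tau n$ leaves, for large $n$. A $\mathrm{Gamma}(j)$ variable has fourth central moment $3j^2+6j\le9j^2$. So the probability that some such rival has $Z_u>a/8$ is at most $9(8/a)^4\tau$. The nodes $v_k$ are nested, so by Kolmogorov's maximal inequality, the probability that some such node has $Z_{v_k}<-a/8$ is at most $(8/a)^2\tau$. This group therefore fails with probability $O(\tau)$.

*Large gaps: $n_{v_k}-n_u>n^{2/3}$.* Kolmogorov's inequality in depth-first order gives $\max_v|Z_v|=O_{\mathbb P}(1)$. This group fails with probability $o(1)$.

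*Near ties: all other constraints.* There are at most $2/\tau$ of them, and each is implied by $Z_u-Z_{v_k}\le\alpha$. Index the steps at which they occur by $j=1,\dots,J$, and let $V_j-1\ge1$ be their number at the $j$-th such step. Any subsequence has a further subsequence on which $J$ and the $V_j$ are constant and the corresponding ratios $n_{v_k}/n$ converge to limits $t_j$. Then $V_jt_j\le t_{j-1}$, where $t_0=1$.

By the central limit theorem, the variables $Z_u-Z_{v_k}$ converge jointly to centred Gaussians with variances $2t_j$. Their limiting covariance is $t_j$ within a step and zero between steps. Slepian's inequality [5] says that, for nonnegatively correlated Gaussians, the probability of a family of upper bounds is at least the product of their probabilities. The limiting probability is thus at least
$$\prod_j\Phi\big(\alpha/\sqrt{2t_j}\big)^{V_j-1}\ge\prod_j\Phi\big(b_j\sqrt{V_j/2}\big)^{V_j-1},\qquad b_j:=\frac\alpha{\sqrt{t_{j-1}}}\ge2^{(j-1)/2}\alpha.$$
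The function $e^{s^2/2}\bar\Phi(s)$ is decreasing. So for $b^2\ge4\log2$ and integers $V\ge2$,
$$(V-1)\bar\Phi\big(b\sqrt{V/2}\big)\le(V-1)2^{-(V-2)}\bar\Phi(b)\le\bar\Phi(b).$$
The $j$-th factor is therefore at least $\Phi(b_j)$, and the product is at least $\Pi(\alpha)$. Let $\tau\downarrow0$ and $\alpha\uparrow a$. ∎

On binary trees every $V_j$ equals $2$, so the condition $\alpha^2\ge4\log2$ is not needed. This proves the upper bound on $U(\mathcal H_0)$ in part (c) for all $a>0$.

### B.5 Proof of Theorem 3(c)

The main step is to show that dividing the safe set between two subtrees never helps in the limit.

**Lemma B.4.** For $b\ge d\ge0$,
$$\Phi(b-d)\,\Pi(\sqrt2b)+\bar\Phi(b-d)\,\Pi(\sqrt2d)\le\Pi(b+d).$$

*Proof.* Put $a=b+d$ and $R(y)=\Pi(\sqrt2y)$, so that $\Pi(a)=\Phi(a)R(a)$. There is equality if $d=0$, and monotonicity gives the claim if $\sqrt2b\le a$. We may thus assume $d>0$ and $b>(1+\sqrt2)d$. In particular, $a>2\sqrt2d$. Define
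$$\lambda=\frac{R(d)}{R(a)},\qquad X=1-\frac{\bar\Phi(a)}{\bar\Phi(b-d)},\qquad Y=1-\frac{R(b)}{R(a)}.$$
The right side of the lemma minus its left side equals
$$R(a)\big[\bar\Phi(b-d)(X-\lambda)+\Phi(b-d)Y\big].$$
Since $Y\ge0$ and $\Phi(b-d)\ge\bar\Phi(b-d)$, it suffices to prove $\lambda\le X+Y$. We use three estimates.

*First estimate.* Let $k(z)=z\phi(z)/\Phi(z)$. Since $\phi/\Phi$ decreases, $\log\Phi(\sqrt2z)-\log\Phi(z)\le(\sqrt2-1)k(z)$. Sum this over $z=2^{j/2}y$ for $j\ge1$, and bound the convex function $-\log\Phi$ by its tangent at zero:
$$\frac{yR'(y)}{R(y)}\ge\frac{-\log\Phi(\sqrt2y)}{\sqrt2-1}\ge1.67-2.73y.\tag{9}$$
In particular, $R(y)/y$ increases on $(0,y_0]$, where $y_0=1/(4\sqrt2)$.

*Second estimate.* The function
$$Q(y)=R(y)/R(2\sqrt2y)=\Phi(\sqrt2y)\Phi(2y)\Phi(2\sqrt2y)$$
is increasing. For $z\ge0$ we have $\Phi(z)\ge\frac12+z\phi(z)$ and $z\phi(z)\le\frac14$, so $k(z)\le\frac13$. Hence $Q(y)/y$ decreases. Also $Q(y_0)<0.2643<1.5y_0$.

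*Third estimate.* The Gaussian hazard rate $\phi/\bar\Phi$ is increasing and convex [6]. By its tangent at zero, it is at least $0.79+0.63s$ at each $s\ge0$. Integrating over $[b-d,b+d]$ gives
$$-\log(1-X)\ge2d(0.79+0.63b)\ge1.5d+3d^2.$$
The ratio $(-\log(1-1.5d)-1.5d)/d^2$ increases in $d$ and is below $3$ at $d=1/2$. Therefore
$$X\ge1.5d\qquad\text{for }d\le1/2.\tag{10}$$

*Case 1: $a\le1/2$.* Put $t=d/a$ and $y=a/(2\sqrt2)$, so that $d<y\le y_0$. Then
$$\lambda=\frac{R(d)}{R(y)}Q(y)\le2\sqrt2\,t\,Q(y_0)\le t.$$
Let $e_0=\min(1,\,1.67-2.73a)>0$. By (9), $Y\ge1-(1-t)^{e_0}\ge e_0t$. With (10), this gives $X+Y\ge(1.5a+e_0)t\ge t$.

*Case 2: $a>1/2$ and $d\le1/2$.* If $d\le y_0$, then $\lambda\le R(d)/R(1/2)\le(d/y_0)Q(y_0)\le1.5d$. If $d>y_0$, then $\lambda\le Q(d)\le1.5d$. In both cases (10) applies.

*Case 3: $d>1/2$.* We have $\lambda\le R(d)/R(2d)=\Phi(\sqrt2d)\Phi(2d)$. Since the hazard rate increases, $X\ge1-2\bar\Phi(2d)$. So $\lambda\le X$ follows from
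$$\bar\Phi(2d)/\bar\Phi(\sqrt2d)\le e^{-d^2}<0.78<\Phi(2d).\qquad∎$$

**The finite bound.** Let $S(n,m)$ be the largest volume of the greedy safety zone over placements on the complete binary tree, with $S(1,0)=0$. Suppose a placement puts $m_1,m_2$ safe leaves in the two subtrees and $m_0$ in branches at the root. Put $M_i=n/2+m_i$. Let $G_0,G_1,G_2$ be independent Gamma variables with shapes $m_0,M_1,M_2$, where $G_0=0$ if $m_0=0$.

A branch at the root is chosen with probability at most
$$\mathbb P[G_0\ge G_1]\le2\,\mathbb E\frac{G_0}{G_0+G_1}\le\frac{4m_0}n.$$
By independence of the splits, the safe volume is at most
$$\frac{4m_0}n+\mathbb P[G_1>G_2]\,S(n/2,m_1)+\mathbb P[G_2>G_1]\,S(n/2,m_2).\tag{11}$$

We have $\mathbb P[G_1>G_2]=\mathbb P[\mathrm{Bin}(M_1+M_2-1,\tfrac12)\ge M_2]$, and likewise with the indices exchanged. Every atom of this binomial is at most $n^{-1/2}$. So the two probabilities in (11), which sum to one, differ by at most $m/\sqrt n$.

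If $m<\sqrt n/4$, each is at most $5/8<1/\sqrt2$, and induction in (11) gives $S(n,m)\le4m/\sqrt n$. For larger $m$ this bound is trivial.

**The limit.** For $a\ge0$, let $\bar S(a)$ be the largest limit point of $S(n,m)$ as $n\to\infty$ through powers of two with $m/\sqrt n\to a$. A diagonal argument shows that $\bar S$ is upper semicontinuous. Also $\bar S(a)\le\min(1,4a)$.

Take a sequence attaining $\bar S(a)$, with $m_1\ge m_2$, and pass to a subsequence on which $m_1/\sqrt n\to b$ and $m_2/\sqrt n\to d$. Then $b\ge d$ and $b+d\le a$. By (11) and the central limit theorem,
$$\bar S(a)\le\Phi(b-d)\,\bar S(\sqrt2b)+\bar\Phi(b-d)\,\bar S(\sqrt2d).\tag{12}$$

Suppose $\omega=\sup(\bar S-\Pi)>0$. The function $\bar S-\Pi$ is upper semicontinuous, vanishes at zero, and has nonpositive upper limit at infinity. It therefore has a smallest maximizer $a>0$. Apply (12) at this point. Since $\sqrt2d\le a/\sqrt2<a$, we have $\bar S(\sqrt2d)<\Pi(\sqrt2d)+\omega$. Lemma B.4 then gives
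$$\bar S(a)<\Pi(b+d)+\omega\le\Pi(a)+\omega,$$
a contradiction. Hence $\bar S\le\Pi$, which matches the bound at the end of Appendix B.4. ∎

## C Related work

**Theory of jailbreaking.** The output simplex, its zones and the $\epsilon$-bounded adversary are due to Su, Kempe and Ullrich [1], as is the aim of enlarging the safe set. Their volume formula is the closest earlier result. Wolf et al. [7] prove limits on alignment in terms of prompt length. Halder et al. [8] study scaling laws for attack success in a spin-glass model. We know of no earlier threshold for the size of the safe set at $T<1$.

**Depth of alignment.** Qi et al. [2] show that alignment is concentrated in the first few tokens and propose recovery examples. Zhang et al. [3] train models to backtrack from unsafe text. The idea of deep safe branches comes from these works. Lyu et al. [9] analyse why training produces shallow alignment, and Park and Kim [10] study injections at later decoding steps. Our results determine how much deep branches can save, and show that they help even when no harmful prefix is injected.

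**Decoding.** Huang et al. [11] and Howard et al. [12] document the effect of decoding parameters on safety. The gap between token-level and sequence-level temperature is studied in [13, 14]. That gap is the reason placement matters here.

**Proof ideas.** Greedy decoding resembles a sequence of plurality votes, and $\sqrt n$ is the known critical size of a manipulating coalition for a fixed number of candidates [15, 16]. Theorem 3 adds uniformity over trees of unbounded depth and degree, the optimal allocation, and the limit $\Pi$. The two optimal placements are analogous to timid and bold play in gambling theory, and our verification by sub- and supermartingales follows that tradition [17]. The passage to $\bar S$ follows the method of relaxed limits [18].
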